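\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,vmargin=3.2cm,hmargin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Ass}{Assumption}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\ind}{\mathbf 1}
\newcommand{\given}{\,\big|\,}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title[Simultaneous deviation bounds in non-parametric regression]
{On simultaneous deviation bounds in non-parametric regression with unknown noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
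Consider regression with a $1$-Lipschitz regression function, a bounded design whose balls have mass bounded from below, and a noise with bounded conditional variance. When the mass and variance bounds are known, Ben-Hamou and Guyader showed that one estimator achieves the optimal deviation bound at all levels $\delta$, down to exponentially small ones. We determine which ranges $\delta\geq\delta_n$ remain attainable when these bounds are unknown. At a fixed point, the necessary and sufficient condition is $\ln(1/\delta_n)=O(1)$, as in mean estimation. At a random point drawn from the design, it is $\ln(1/\delta_n)=O(\ln n)$, and the best constant for the range $\delta\geq n^{-V}$, $V\geq4$, is of order $(V/\ln V)^{1/(d+2)}$ in dimension $d$. If the noise is independent of the features, the condition becomes $\ln(1/\delta_n)=o(n)$. The estimator that matches the lower bound at a random point clips differences of median-of-means estimates at their empirical quantiles over the design.
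\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting and main results}

We observe a sample $\cD_n$ of $n$ independent copies of a pair $(X,Y)\in\R^d\times\R$ with law $Q$. We write $\mu$ for the law of $X$, $r(x)=\E[Y\mid X=x]$ for the regression function, and $\varepsilon=Y-r(X)$ for the noise. The closed Euclidean ball with center $x$ and radius $s$ is $\cB(x,s)$. Estimators may be randomized, and a test point $X\sim\mu$ is always independent of the data. The model is that of Ben-Hamou and Guyader~\cite{BG}.

\begin{Ass}
For $\rho,\sigma>0$, the law $Q$ belongs to $\cF_{\rho,\sigma}$ if:
\begin{enumerate}
\item[(i)] the support $S$ of $\mu$ has diameter $D\in(0,\infty)$, and $\mu(\cB(x,s))\geq\rho s^d$ whenever $x\in S$ and $0<s\leq D$;
\item[(ii)] $\var(\varepsilon\mid X=x)\leq\sigma^2$ on $S$;
\item[(iii)] $r$ is $1$-Lipschitz.
\end{enumerate}
\end{Ass}

Throughout, we set
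\[
h(t)=h_{\rho,\sigma}(t):=\left(\frac{\sigma^2t}{\rho n}\right)^{\frac1{d+2}}
\qquad\text{and}\qquad
c_\cF:=\rho\sigma^d\wedge\frac1{\sigma^2\rho^{2/d}}\leq1\, .
\]
It is shown in~\cite{BG} that the optimal deviation bound on $\cF_{\rho,\sigma}$ has the form
\begin{equation}\label{eq:target}
\P\Big(|\hat r_n(X)-r(X)|>b\,h_{\rho,\sigma}\big(\ln(1/\delta)\big)\Big)\leq\delta\, ,
\end{equation}
where $b$ does not depend on $\rho$, $\sigma$, $\delta$ or $n$. The estimators constructed there satisfy it at every fixed $x\in S$ as well, and they can be combined into a single estimator that works for all $\delta$ down to an exponentially small level. These constructions use the values of $\rho$ and $\sigma$. Whether they can be made adaptive is left open in~\cite[Section~1.2]{BG}.

For one prescribed $\delta$, a version of Lepski's method gives a positive answer (Proposition~\ref{prop:fixed}). Our subject is what an estimator can do when it is given none of $\rho$, $\sigma$ and $\delta$.

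Let $(\delta_n)$ be a sequence in $(0,1/e]$. We call it \emph{attainable at a random point with constant $b$} if there is a sequence of estimators $\hat r_n$ with the following property: for all $\rho,\sigma>0$ and all $n\geq n_0(\rho,\sigma)$, inequality~\eqref{eq:target} holds for all $Q\in\cF_{\rho,\sigma}$ and all $\delta\in[\delta_n,1/e]$. We call it \emph{attainable at a fixed point with constant $b$} if the same holds with $X$ replaced by each $x\in S$, which is a stronger requirement. \emph{Attainable} means attainable with some finite constant. It is essential that one constant serves all $\rho$ and $\sigma$: otherwise the dependence of~\eqref{eq:target} on these parameters would have no content.

\begin{theorem}\label{thm:main}
Let $d\geq1$.
\begin{enumerate}
\item[(a)] $(\delta_n)$ is attainable at a fixed point if and only if $\ln(1/\delta_n)=O(1)$.
\item[(b)] $(\delta_n)$ is attainable at a random point if and only if $\ln(1/\delta_n)=O(\ln n)$.
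\item[(c)] If the classes $\cF_{\rho,\sigma}$ are restricted to laws under which $\varepsilon$ is independent of $X$, then $(\delta_n)$ is attainable, in either sense, if and only if $\ln(1/\delta_n)=o(n)$.
\end{enumerate}
Moreover, let $V\geq4$, and let $b^\star$ be the infimum of the possible constants, either for $\delta_n=e^{-V}$ in \textup{(a)} or for $\delta_n=n^{-V}$ in \textup{(b)}. Then
\begin{equation}\label{eq:price}
\frac18\left(\frac V{\ln V}\right)^{\frac1{d+2}}\leq b^\star\leq4100\left(\frac V{\ln V}\right)^{\frac1{d+2}}.
\end{equation}
\end{theorem}

The main assertion is (b). Fixed and random test points lead to the same bounds in~\cite{BG}, but they are separated as soon as $\sigma$ is unknown. Part (b) follows from two finite-sample results, which also describe the tail of the error beyond the attainable range. The first says that optimality at the single level $1/n$ forces a heavy tail at all smaller noise levels.

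\begin{theorem}\label{thm:lower}
Let $n\geq3$ and $\rho,\tau,b>0$. Assume that $a:=b\,h_{\rho,\tau}(\ln n)$ satisfies $3a\leq\tau$ and $n\rho a^d\geq1$, which is the case for large $n$. Let $\hat r_n$ be an estimator such that
\[
\P\big(|\hat r_n(X)-r(X)|>b\,h_{\rho,\tau}(\ln n)\big)\leq1/n\qquad\text{for all }Q\in\cF_{\rho,\tau}\, .
\]
Then, for every $V\geq4$ and for $\sigma=\tau/\sqrt V$, there is $Q\in\cF_{\rho,\sigma}$ under which
\[
\P\big(|\hat r_n(X)-r(X)|>b\,h_{\rho,\sigma}(V\ln n)\big)\geq n^{-1-\frac13(8b)^{d+2}\ln V}.
\]
\end{theorem}

The second says that this is the only obstruction.

\begin{theorem}\label{thm:upper}
Let $A\geq1$ be an integer and $b=3200\,A^{1/(d+2)}$. For $n\geq n_0(d,A)$, there is an estimator $\tilde r_n$, whose construction uses only $n$, $d$ and $A$, with the following property. For all $\rho,\sigma$ such that $c_\cF\geq n^{-1/2}$ and all $Q\in\cF_{\rho,\sigma}$,
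\begin{align}
\P\big(|\tilde r_n(X)-r(X)|>b\,h(t)\big)&\leq e^{-t}&&\text{for }1\leq t\leq\ln n\, ,\label{eq:up1}\\
\P\big(|\tilde r_n(X)-r(X)|>b\,h(V\ln n)\big)&\leq n^{-A(1+\ln V)}&&\text{for }1\leq V\leq n\, .\label{eq:up2}
\end{align}
\end{theorem}

For given $d$, the exponent of $1/n$ is of order $b^{d+2}\ln V$ in both theorems. With $\nu=A\ln n$, the bounds \eqref{eq:up1} and \eqref{eq:up2} imply
\[
\P\big(|\tilde r_n(X)-r(X)|>b\,h(t)\big)\leq(1+t/\nu)^{-\nu}\qquad\text{for }1\leq t\leq n\ln n\, .
\]
With known parameters, the error is compared in~\cite{BG} to a power of a Gaussian variable. Informally, not knowing $\sigma$ replaces this variable by a Student variable, with a number of degrees of freedom of order $\ln n$ at a random point and of order $1$ at a fixed point. We have made no attempt to optimize the numerical constants or $n_0(d,A)$, which is very large. As in~\cite{BG}, the Lipschitz constant is known.

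\subsection{Related work}

Apart from~\cite{BG}, the closest work is that of Devroye, Lerasle, Lugosi and Oliveira~\cite{DLLO} on the mean of a real variable. They prove that, over all laws with finite variance, no estimator is sub-Gaussian simultaneously on a range $[\delta_n,1)$ with $\delta_n\to0$. Part (a) of Theorem~\ref{thm:main} is the regression counterpart of this fact, and our lower bounds localize their comparison of Poisson laws. In the positive direction, they obtain such estimators when the variance is known up to a constant factor, or under conditions such as approximate symmetry or bounded kurtosis. Their general method is to intersect confidence intervals. It is used in~\cite[Section~3.3]{BG}, and we use it for part (c). Hammouda, Minsker and Ndaoud~\cite{HMN} recently characterized the length of confidence intervals for a mean with unknown variance in terms of a truncated second moment, and a related quantity appears in Section~\ref{sec:indep}. Ma, Verchand and Samworth~\cite{MVS} develop a general theory of minimax quantiles and discuss adaptation to the level.

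Theorem~\ref{thm:upper} needs no condition on the shape of the noise, whose law may vary arbitrarily with $x$, and it allows $\sigma$ to range over an interval whose endpoints differ by a power of $n$. We are not aware of an earlier result of this kind, or of an earlier occurrence of the threshold in part (b).

The tools are classical. The selection rule of Section~\ref{sec:base} is Lepski's method~\cite{Lep}, in its intersection form~\cite{GN}. As in the balancing principle~\cite{Mat}, only one of the two error terms has to be known. Lepski's method was applied to an unknown variance by Catoni~\cite{Cat}, and to robust local $M$-estimators, with the aim of adapting to smoothness, in~\cite{RRC,CL}. The rank argument of Lemma~\ref{lem:rare} comes from conformal prediction~\cite{VGS}; see~\cite{BCRT} for leave-one-out versions and the role of stability. We also use Stone's cone argument~\cite{Sto} and Finner's inequality~\cite{Fin}, which gives tail bounds of the type studied in~\cite{GLSS}.

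\subsection{Organization of the paper}

Section~\ref{sec:lower} describes the laws behind the lower bounds. Section~\ref{sec:base} introduces median-of-means estimates that use neither $\rho$ nor $\sigma$. They are combined across confidence levels in Section~\ref{sec:random} for a random test point, and in Section~\ref{sec:indep} for independent noise. All proofs are in Section~\ref{sec:proofs}, which ends with that of Theorem~\ref{thm:main}.

\section{Lower bound}\label{sec:lower}

Let $\mu_\rho$ be the uniform law on the ball $S$ with center $0$ and diameter $D=\rho^{-1/d}$. For $x\in S$ and $s\leq D$, the homothety with center $x$ and ratio $s/D$ maps $S$ into $S\cap\cB(x,s)$. Hence $\mu_\rho$ satisfies condition (i). Note also that $\mu_\rho(\cB(0,s))=\rho(2s)^d\wedge1$.

Given $0<3a\leq\tau$, let
\[
g(x):=3a\wedge(4a-\|x\|)_+\qquad\text{and}\qquad H:=\frac{\tau^2}{3a}\geq3a\, .
\]
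For $\theta\in(0,1]$, let $Q_\theta$ be the law under which $X\sim\mu_\rho$, $Y\in\{0,H\}$ and
\[
\P(Y=H\mid X)=\theta g(X)/H\, .
\]
The regression function is $\theta g$, and the conditional variance is at most $\theta gH\leq\theta\tau^2$. Thus $Q_\theta\in\cF_{\rho,\tau\sqrt\theta}$. We write $\P_\theta$ for probabilities when the sample is drawn from $Q_\theta$.

Under $Q_1$, all the information on the bump $g$ is carried by a few large responses, and an accurate estimator has to follow them. Under $Q_\theta$ the same responses are misleading, and each of them is only $1/\theta$ times less likely.

\begin{proposition}\label{prop:lower}
Let $b,u>0$ be such that $a=b\,h_{\rho,\tau}(u)\leq\tau/3$. Let $Z$ be a random point of $S\cap\cB(0,a)$, independent of the estimator $\hat r_n$, whose law does not depend on $\theta$. If $\P_1(|\hat r_n(Z)-g(Z)|>a)\leq1/2$, then for all $\theta\leq1/4$,
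\[
\P_\theta\big(|\hat r_n(Z)-\theta g(Z)|>a\big)\geq\tfrac12\,\theta^{\frac13(8b)^{d+2}u}.
\]
\end{proposition}

At the fixed point $Z=0$, a guarantee at level $1/e$ implies the hypothesis, so that one may take $u=1$. At a random point, an estimator is free to ignore the bump as long as $\delta$ exceeds its mass. This mass is polynomially small, which leads to $u=\ln n$.

\section{Median-of-means estimates with a data-driven number of neighbors}\label{sec:base}

\subsection{Construction}

In this section the sample has size $N$, with $n/2\leq N\leq n$. To break ties, each observation receives an independent mark $U_i$, uniform on $[0,1]$, and the query point $x$ receives such a mark $U$ too. The neighbors of $x$ are ranked by the lexicographic order of $(\|X_i-x\|,|U_i-U|)$, and $(X_{(i)},Y_{(i)})$ denotes the $i$-th one. We write $\cX$ for the $\sigma$-field generated by all features and marks. Given $\cX$, the noise variables are independent and centered, with variances at most $\sigma^2$.

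Fix integers $m\geq1$ and $K$ with $2m\leq K\leq N$, and let $\bar k=\lfloor K/(2m)\rfloor$. For $1\leq k\leq\bar k$, we deal the $2mk$ nearest neighbors into $2m$ blocks and set
\begin{equation}\label{eq:Mk}
M_k:=\operatorname*{median}_{1\leq j\leq2m}\ \frac1k\sum_{i=0}^{k-1}Y_{(j+2mi)}\, ,\qquad\beta_k:=\|X_{(2mk)}-x\|\, ,
\end{equation}
where the median is the $m$-th smallest value. Let $\xi_k$ be defined like $M_k$, with the noise variables in place of the responses. Since $r$ is $1$-Lipschitz and the median is monotone and commutes with shifts,
\begin{equation}\label{eq:decomp}
|M_k-r(x)|\leq\beta_k+|\xi_k|\, .
\end{equation}
The term $\beta_k$ is observed. Let $I_k=[M_k-2\beta_k,M_k+2\beta_k]$, and let $\hat k$ be the smallest $k$ for which $I_k\cap\dots\cap I_{\bar k}$ is nonempty. We define $\hat r_{m,K}(x)$ as the midpoint of $I_{\hat k}\cap\dots\cap I_{\bar k}$. It depends on the sample only through the $K$ nearest neighbors of $x$.

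\subsection{Deviations at a fixed point}

The relevant number of neighbors at scale $h(t)$ is
\begin{equation}\label{eq:lambda}
\lambda(t):=n\rho h(t)^d=\frac{t\sigma^2}{h(t)^2}
=n\left(\frac{\sigma^2\rho^{2/d}t}{n}\right)^{\frac d{d+2}}
=t\left(\frac{n\rho\sigma^d}{t}\right)^{\frac2{d+2}}.
\end{equation}
In particular, $t\leq\lambda(t)\leq n$ when $t\leq c_\cF n$.

\begin{lemma}\label{lem:base}
Let $Q\in\cF_{\rho,\sigma}$, $x\in S$, $R\geq1$ and $t=512\,mR$. Assume that $t\leq c_\cF n$ and $\lambda(t)\leq K$. Then $k=\lfloor\lambda(t)/(8m)\rfloor$ satisfies $1\leq k\leq\bar k$,
\begin{equation}\label{eq:design}
k\geq\frac{32R\sigma^2}{h(t)^2}\qquad\text{and}\qquad\P\big(\beta_k>h(t)\big)\leq e^{-\lambda(t)/16}.
\end{equation}
On the $\cX$-measurable event $\{\beta_k\leq h(t)\}$,
\[
\P\big(|\hat r_{m,K}(x)-r(x)|>56\,h(mR)\given\cX\big)\leq(4R)^{-m}.
\]
\end{lemma}

\begin{proposition}\label{prop:fixed}
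Let $N=n$, $Q\in\cF_{\rho,\sigma}$ and $x\in S$. For $1\leq R\leq c_\cF n/(512m)$,
\[
\P\big(|\hat r_{m,n}(x)-r(x)|>56\,h(mR)\big)\leq(eR)^{-m}.
\]
\end{proposition}

The choice $m=\lceil\ln(1/\delta)\rceil$ and $R=1$ gives the bound of~\cite{BG} at a prescribed level with $512m\leq c_\cF n$, with no knowledge of $\rho$ or $\sigma$.

\section{Estimation at a random point}\label{sec:random}

\subsection{Clipping the increments}

An estimate with few blocks is accurate at most points but makes large errors at some. An estimate with about $\ln n$ blocks avoids these errors, but its guarantee at a typical point is weaker. We start from the latter and add the corrections that lead to the former, one at a time. Each correction is clipped when it is unusually large compared with its values elsewhere in the design.

Let $B=2^{d+2}$, so that $h(Bt)=2h(t)$. Let $J$ be the smallest positive integer such that $B^J\geq(\ln n)/24$, and set
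\[
K=\lceil n^{11/12}\rceil\, ,\qquad m_j=120\,A\,B^j\, ,\qquad s_j=\big\lceil n\exp(-B^j)\big\rceil\qquad(1\leq j\leq J)\, .
\]
Let $f_j$ be the estimate $\hat r_{m_j,K}$ computed from $\cD_n$. Let $f_{j,i}$ be the same estimate computed without the $i$-th observation and evaluated at $X_i$, with mark $U_i$. For $1\leq j<J$, define
\[
\hat q_j:=\text{the $s_j$-th largest of the numbers }|f_{j,i}-f_{j+1,i}|\, ,\quad1\leq i\leq n\, .
\]
Writing $[y]_q$ for the point of $[-q,q]$ closest to $y$, the estimator of Theorem~\ref{thm:upper} is
\begin{equation}\label{eq:estimator}
\tilde r_n(x):=f_J(x)+\sum_{j=1}^{J-1}\big[f_j(x)-f_{j+1}(x)\big]_{\hat q_j}\, .
\end{equation}

\subsection{Two key lemmas}

The thresholds $\hat q_j$ are not confidence radii at any given point, and we never need to bound them from below. What replaces a lower bound is the exchangeability of the test point with the design points.

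\begin{lemma}\label{lem:rare}
For $n\geq n_0(d,A)$, every law $Q$ and $1\leq j<J$,
\[
\P\big(|f_j(X)-f_{j+1}(X)|>\hat q_j\big)\leq2\exp(-B^j)\, .
\]
\end{lemma}

On the other hand, the thresholds are small with overwhelming probability, even when $m_j$ is bounded. The reason is that one observation influences only a small part of the design.

\begin{lemma}\label{lem:small}
There is $\kappa=\kappa(d)>0$ such that, if $n\geq n_0(d,A)$, $c_\cF\geq n^{-1/2}$ and $Q\in\cF_{\rho,\sigma}$, then
\[
\P\big(\hat q_j>168\,h(m_j)\text{ for some }j<J\big)\leq\exp(-n^\kappa)\, .
\]
\end{lemma}

\section{Noise independent of the features}\label{sec:indep}

Under the laws of Section~\ref{sec:lower}, the noise is confined to a small ball. Some dependence of the noise on the features is indeed necessary for the lower bounds.

\begin{proposition}\label{prop:indep}
Restrict the classes $\cF_{\rho,\sigma}$ to laws under which $\varepsilon$ is independent of $X$. If $\ln(1/\delta_n)=o(n)$, then $(\delta_n)$ is attainable at a fixed point. Otherwise, it is not attainable at a random point.
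\end{proposition}

The variance still cannot be bounded from above using the data. However, the whole sample can now be used to bound a truncated variance, with a truncation level so high that the neglected part of the noise is small compared with the non-parametric rate. This gives confidence intervals for $r(x)$, to which the method of~\cite{DLLO} applies.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $L$ be the number of nonzero responses. Since $g\leq3a$ and $g$ vanishes outside $\cB(0,4a)$,
\[
\E_1[L]=\frac nH\int g\,\mathrm d\mu_\rho\leq\frac{9a^2n\rho(8a)^d}{\tau^2}=9\cdot8^db^{d+2}u\leq\tfrac16(8b)^{d+2}u\, .
\]
Let $E=\{\hat r_n(Z)\geq2a\}$. As $g(Z)=3a$, the hypothesis gives $\P_1(E)\geq1/2$, whence $\E_1[L\mid E]\leq2\E_1[L]$. Given the features, replacing $Q_1$ by $Q_\theta$ multiplies the probability of a nonzero response by $\theta$ and does not decrease that of a zero response. By Jensen's inequality,
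\[
\P_\theta(E)\geq\E_1[\theta^L\ind_E]\geq\P_1(E)\,\theta^{\E_1[L\mid E]}\geq\tfrac12\,\theta^{\frac13(8b)^{d+2}u}.
\]
Finally $\theta g(Z)\leq3a/4$, so that $|\hat r_n(Z)-\theta g(Z)|>a$ on $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\mu_\rho(\cB(0,a))=\rho(2a)^d\wedge1\geq2/n$. Let $Z$ have law $\mu_\rho$ conditioned on $\cB(0,a)$. Since $Q_1\in\cF_{\rho,\tau}$, the hypothesis of Proposition~\ref{prop:lower} holds with $u=\ln n$. For $\theta=1/V$, we have $Q_\theta\in\cF_{\rho,\sigma}$ and $a=b\,h_{\rho,\sigma}(V\ln n)$, and
\[
\P_\theta\big(|\hat r_n(X)-\theta g(X)|>a\big)\geq\frac2n\cdot\frac12\,V^{-\frac13(8b)^{d+2}\ln n}=n^{-1-\frac13(8b)^{d+2}\ln V}.\qedhere
\]
\end{proof}

\subsection{Proofs from Section~\ref{sec:base}}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Write $\lambda=\lambda(t)$. As $\lambda\geq t\geq512m$, we have $k\geq\lambda/(16m)\geq1$, which by~\eqref{eq:lambda} gives the first inequality in~\eqref{eq:design}. Also $2mk\leq\lambda/4\leq K$, so that $k\leq\bar k$.

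The ball $\cB(x,h(t))$ has mass at least $\lambda/n$. This is condition (i) if $h(t)\leq D$, and otherwise the mass is $1\geq\lambda/n$. The number of features in this ball is therefore binomial with mean at least $\lambda/2$. If $\beta_k>h(t)$, this number is less than $\lambda/4$. By Chernoff's bound, this has probability at most $e^{-\lambda/16}$.

Let $Z_k=\max_{k\leq l\leq\bar k}|\xi_l|$. We claim that
\begin{equation}\label{eq:oracle}
|\hat r_{m,K}(x)-r(x)|\leq7(\beta_k\vee Z_k)\, .
\end{equation}
For every $l\geq\hat k$, the estimate lies in $I_l$, so by~\eqref{eq:decomp} its error is at most $3\beta_l+|\xi_l|$. This proves the claim if $k\geq\hat k$. If $k<\hat k$, the interval $I_{\hat k-1}$ misses the nonempty interval $\bigcap_{l\geq\hat k}I_l$, hence it misses $I_l$ for some $l\geq\hat k$. For this $l$, by~\eqref{eq:decomp},
\[
2\beta_l+2\beta_{\hat k-1}<|M_l-M_{\hat k-1}|\leq\beta_l+\beta_{\hat k-1}+2Z_k\, .
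\]
Thus $\beta_l\leq2Z_k$, and the error is at most $7Z_k$. This proves~\eqref{eq:oracle}.

The H\'ajek--R\'enyi inequality~\cite{HR} states that independent centered variables $\zeta_i$ with variances at most $\sigma^2$ satisfy, for $z>0$,
\[
\P\left(\max_{k\leq l\leq\bar k}\frac{|\zeta_1+\dots+\zeta_l|}l>z\right)\leq\frac{\sigma^2}{z^2}\left(\frac1k+\sum_{l>k}\frac1{l^2}\right)\leq\frac{2\sigma^2}{kz^2}\, .
\]
If $Z_k>z$, this event occurs for the noise variables of at least $m$ of the $2m$ blocks. The blocks are independent given $\cX$, and $\binom{2m}m\leq4^m$. Hence, by~\eqref{eq:design},
\[
\P\big(Z_k>h(t)\given\cX\big)\leq\left(\frac{8\sigma^2}{kh(t)^2}\right)^m\leq(4R)^{-m}.
\]
We conclude by~\eqref{eq:oracle}, since $h(t)\leq512^{1/3}h(mR)=8h(mR)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Lemma~\ref{lem:base} applies with $K=n$, and $\lambda(t)\geq t=512mR$. The probability is thus at most $(4R)^{-m}+e^{-32mR}$. Since $e^R\geq eR$, this is at most $(e/4+e^{-31})(eR)^{-m}\leq(eR)^{-m}$.
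\end{proof}

\subsection{Proofs from Section~\ref{sec:random}}

In this subsection, $n$ is large in terms of $d$ and $A$ only. The definition of $J$ gives
\begin{equation}\label{eq:levels}
5A\ln n\leq m_J\leq5AB\ln n\, ,\qquad\exp(-B^j)\geq n^{-1/24}\quad(1\leq j<J)\, .
\end{equation}
If $c_\cF\geq n^{-1/2}$ and $1\leq t\leq n^{1/4}$, then $t\leq c_\cF n$, and the last two expressions in~\eqref{eq:lambda} give
\[
n^{1/(d+2)}\leq\lambda(t)\leq n\,(n^{-1/4})^{1/3}\leq K\, .
\]
Moreover $512\,m_Jn^{1/5}\leq n^{1/4}$. Consequently, when $c_\cF\geq n^{-1/2}$, Lemma~\ref{lem:base} applies with $N\in\{n-1,n\}$, $m=m_j$ and $1\leq R\leq n^{1/5}$, and the event $\{\beta_k\leq h(t)\}$ appearing there fails with probability at most
\[
\eta_n:=\exp\big(-n^{1/(d+2)}/16\big)\, .
\]

We need Stone's lemma for our tie-breaking rule.

\begin{lemma}\label{lem:stone}
There is an integer $\gamma_d$ such that, almost surely, each observation of a finite marked sample is among the $K$ nearest neighbors of at most $\Delta:=\gamma_dK$ other observations.
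\end{lemma}

\begin{proof}
Partition $\R^d\setminus\{0\}$ into finitely many cones, in each of which any two vectors make an angle less than $\pi/3$. If $v,w$ lie in the same cone and $\|v\|\leq\|w\|$, then
\[
\|w-v\|^2<\|w\|^2+\|v\|^2-\|v\|\|w\|\leq\|w\|^2.
\]
Fix $i$. Group the indices $l$ with $X_l\neq X_i$ according to the cone containing $X_l-X_i$, and sort each group by increasing $\|X_l-X_i\|$. Split the indices $l\neq i$ with $X_l=X_i$ into two further groups according to the sign of $U_l-U_i$, and sort these by increasing $|U_l-U_i|$. In every group, all the predecessors of $l$ come before $i$ in the ranking of the neighbors of $l$. So only the first $K$ members of a group can have $i$ among their $K$ nearest neighbors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Complete the test point and its mark with a response, so as to form an observation with index $0$. For $0\leq i\leq n$, let $G_i$ be the value of $|\hat r_{m_j,K}-\hat r_{m_{j+1},K}|$ at $(X_i,U_i)$, computed from the other $n$ observations. The vector $(G_0,\dots,G_n)$ is exchangeable, and $G_0=|f_j(X)-f_{j+1}(X)|$. For $i\geq1$, we have $G_i=|f_{j,i}-f_{j+1,i}|$ unless observation $0$ is among the $K$ nearest neighbors of observation $i$. By Lemma~\ref{lem:stone}, there are at most $\Delta$ such exceptions.

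At most $s_j-1$ of the numbers $|f_{j,i}-f_{j+1,i}|$ exceed $\hat q_j$. Therefore $G_0>\hat q_j$ implies that $l=0$ satisfies
\[
\#\{0\leq i\leq n:\ G_i\geq G_l\}\leq s_j+\Delta\, .
\]
At most $s_j+\Delta$ indices $l$ satisfy this inequality, as one sees by considering one of them with the smallest $G_l$. By exchangeability,
\[
\P(G_0>\hat q_j)\leq\frac{s_j+\Delta}{n+1}\leq\exp(-B^j)+\frac{1+\Delta}n\, .
\]
The last term is $O(n^{-1/12})$, hence at most $\exp(-B^j)$ by~\eqref{eq:levels}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Apply Lemma~\ref{lem:base} with $R=1$ to each $f_{j,i}$, conditionally on $X_i$. We obtain an event $\Omega\in\cX$ with $\P(\Omega^c)\leq nJ\eta_n$, on which
\[
\P\big(|f_{j,i}-r(X_i)|>56\,h(m_j)\given\cX\big)\leq4^{-m_j}\qquad(1\leq i\leq n,\ 1\leq j\leq J)\, .
\]
Fix $j<J$, and let $E_i$ be the event that $|f_{l,i}-r(X_i)|>56\,h(m_l)$ for $l=j$ or $l=j+1$. On $\Omega$, we have $\P(E_i\mid\cX)\leq p:=2\cdot4^{-m_j}$. Since $h(m_{j+1})=2h(m_j)$, the inequality $\hat q_j>168\,h(m_j)$ implies that at least $s_j$ of the events $E_i$ occur.

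Finner's inequality~\cite{Fin} states the following. Let $F_1,\dots,F_n$ be bounded nonnegative functions of a finite family of independent variables, and assume that each variable is an argument of at most $\Delta$ of them. Then $\E\prod_iF_i\leq\prod_i(\E F_i^\Delta)^{1/\Delta}$.

Given $\cX$, the event $E_i$ depends only on the noise variables of the $K$ nearest neighbors of observation $i$. By Lemma~\ref{lem:stone}, Finner's inequality applies conditionally to $F_i=\exp(2\ind_{E_i}/\Delta)$. Together with Markov's inequality, it gives, on $\Omega$,
\[
\P\Big(\sum_{i=1}^n\ind_{E_i}\geq s_j\,\Big|\,\cX\Big)\leq e^{-2s_j/\Delta}(1+e^2p)^{n/\Delta}\leq\exp\left(\frac{e^2pn-2s_j}\Delta\right)\leq e^{-s_j/\Delta},
\]
because $m_j\geq120B^j$ ensures that $e^2p\leq\exp(-B^j)$. By~\eqref{eq:levels}, $s_j/\Delta\geq n^{1/24}/(2\gamma_d)$. The probability in the lemma is thus at most $nJ\eta_n+J\exp(-n^{1/24}/(2\gamma_d))$, and any positive $\kappa<\min\{1/24,1/(d+2)\}$ is suitable.
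\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $\eta_n'=\eta_n+\exp(-n^\kappa)$. For large $n$,
\begin{equation}\label{eq:eta}
\eta'_n\leq\tfrac12\,n^{-A(1+\ln n)}\leq n^{-3}.
\end{equation}
Fix $1\leq j\leq J$ and $1\leq R\leq n^{1/5}$. If none of the increments with index $l\geq j$ is clipped at $X$, the corresponding part of the sum~\eqref{eq:estimator} telescopes, and
\[
|\tilde r_n(X)-r(X)|\leq|f_j(X)-r(X)|+\sum_{l<j}\hat q_l\, .
\]
Outside the event of Lemma~\ref{lem:small}, the last sum is at most $168\sum_{l<j}2^{l-j}h(m_j)\leq168\,h(m_j)$. By Lemma~\ref{lem:base}, the first term exceeds $56\,h(m_jR)$ with probability at most $(4R)^{-m_j}+\eta_n$. Using Lemma~\ref{lem:rare} for the probability of clipping, we arrive at
\begin{equation}\label{eq:master}
\P\big(|\tilde r_n(X)-r(X)|>224\,h(m_jR)\big)\leq(4R)^{-m_j}+\eta_n'+2\sum_{l=j}^{J-1}\exp(-B^l)\, .
\end{equation}

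Let $1\leq t\leq\ln n$. Take $R=1$, and let $j$ be the smallest positive integer such that $B^j\geq3t$ or $j=J$. Then $B^j\leq3Bt$, so that
\[
224\,h(m_j)\leq448\,h(360At)\leq448\cdot360^{1/3}A^{1/(d+2)}h(t)\leq b\,h(t)\, .
\]
If $j=J$, the sum in~\eqref{eq:master} is empty, and by \eqref{eq:levels} and \eqref{eq:eta} the right-hand side is at most $n^{-5}+n^{-3}\leq1/n\leq e^{-t}$. If $j<J$, then $B^j\geq3t$, and the three terms are at most $e^{-3t}$, $e^{-3t}$ and $4e^{-3t}$. As $6e^{-3t}\leq e^{-t}$, this proves~\eqref{eq:up1}.

Let now $1\leq V\leq n$. Take $j=J$ and $R=V^{1/5}$. By~\eqref{eq:levels},
\[
224\,h(m_JR)\leq448\,h(5AV\ln n)\leq b\,h(V\ln n)\, ,
\]
and the right-hand side of~\eqref{eq:master} is at most $(4^5V)^{-A\ln n}+\eta'_n$. Each of these two terms is at most $\frac12(eV)^{-A\ln n}=\frac12n^{-A(1+\ln V)}$. This proves~\eqref{eq:up2}.
\end{proof}

\subsection{Proofs from Section~\ref{sec:indep}}

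\begin{proof}[Proof of Proposition~\ref{prop:indep}]
Assume first that $\bar m:=\lceil\ln(1/\delta_n)\rceil+2=o(n)$. Replacing $n$ by $\lfloor n/3\rfloor$ only affects the constant $b$, so we may suppose that three independent samples of size $n$ are available. Below, $n$ is large in terms of $d$, $\rho$, $\sigma$ and the sequence $(\delta_n)$ only. For $1\leq m\leq\bar m$, put $\theta=m/n$ and $T=\theta^{-2/5}$. Since $\theta\to0$ uniformly in $m$, and $2/5>3/8>1/(d+2)$, we have
\begin{equation}\label{eq:theta}
6\theta T^2\leq4\sigma^2\qquad\text{and}\qquad12\sigma^2/T\leq\theta^{3/8}\leq h(m)\, .
\end{equation}

\emph{Step 1: a truncated variance.} Let $\hat g$ be the estimate $\hat r_{m^\star,n}$ computed from the first sample, with $m^\star=\bar m+\lceil\ln n\rceil$. On the second sample, let $W_i=Y_i-\hat g(X_i)$, and set
\[
\hat v_m:=\frac2n\left(\sum_{i=1}^n(W_i^2\wedge T^2)+mT^2\right),\qquad v_m:=\var\big([\varepsilon]_{T/2}\big)\, .
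\]
We claim that
\begin{equation}\label{eq:vhat}
\P(\hat v_m<v_m)\leq e^{-m}\qquad\text{and}\qquad\P(\hat v_m>16\sigma^2)\leq2e^{-m}.
\end{equation}
A variable $\zeta\in[0,1]$ satisfies $\E e^{-\zeta}\leq e^{-\E\zeta/2}$ and $\E e^\zeta\leq e^{2\E\zeta}$. For independent copies $\zeta_1,\dots,\zeta_n$, each of the two inequalities
\begin{equation}\label{eq:chernoff}
\tfrac n2\,\E\zeta-m\leq\sum_{i=1}^n\zeta_i\leq2n\,\E\zeta+m
\end{equation}
therefore fails with probability at most $e^{-m}$.

For every real $w$, we have $|\varepsilon-w|\wedge T\geq|[\varepsilon]_{T/2}-[w]_{T/2}|$, so that $\E[(\varepsilon-w)^2\wedge T^2]\geq v_m$. Given the first sample, the $W_i$ are i.i.d., and $\varepsilon_i$ is independent of $\hat g(X_i)-r(X_i)$. Hence the conditional mean of $W_i^2\wedge T^2$ is at least $v_m$. The left inequality in~\eqref{eq:chernoff} then gives the first part of~\eqref{eq:vhat}.

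Since $m^\star=o(n)$, we have $512m^\star\leq c_\cF n$ and $56\,h(m^\star)\leq\sigma$. By Proposition~\ref{prop:fixed}, $\max_i|W_i-\varepsilon_i|\leq\sigma$ except with probability $ne^{-m^\star}\leq e^{-m}$. In that case, $W_i^2\wedge T^2\leq2(\varepsilon_i^2\wedge T^2)+2\sigma^2$. By the right inequality in~\eqref{eq:chernoff}, $\sum_i(\varepsilon_i^2\wedge T^2)\leq2n\sigma^2+mT^2$ except with probability $e^{-m}$. When both hold, $\hat v_m\leq12\sigma^2+6\theta T^2\leq16\sigma^2$. This proves~\eqref{eq:vhat}.

\emph{Step 2: confidence intervals.} Fix $x\in S$, and compute $M_k$ and $\beta_k$ as in~\eqref{eq:Mk} from the third sample, with $2m$ blocks and $K=n$. Let
\[
w_m:=\min_{1\leq k\leq\bar k}\Big\{\beta_k+12\sqrt{\hat v_m/k}\Big\}+\theta^{3/8},
\]
let $k_m$ be the smallest minimizer, and let $\hat I_m=[M_{k_m}-w_m,M_{k_m}+w_m]$.

We have $\E|\varepsilon-[\varepsilon]_{T/2}|\leq\sigma^2/(2T)$. Splitting $\varepsilon$ into $[\varepsilon]_{T/2}$ and the remainder, and centering both parts, we see that the average of $k$ noise variables has first absolute moment at most $\sqrt{v_m/k}+\sigma^2/T$. Condition on the first two samples and on the features and marks of the third, which determine $k_m$ and $w_m$. If $\hat v_m\geq v_m$, then by~\eqref{eq:theta} and Markov's inequality, the noise average of each block exceeds $12\sqrt{\hat v_m/k_m}+\theta^{3/8}$ in absolute value with probability at most $1/12$. So $|\xi_{k_m}|$ exceeds this value with probability at most $\binom{2m}m12^{-m}\leq e^{-m}$. By \eqref{eq:decomp} and \eqref{eq:vhat},
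\[
\P\big(r(x)\notin\hat I_m\big)\leq2e^{-m}.
\]
Now let $k$ be as in Lemma~\ref{lem:base} with $R=1$. By \eqref{eq:design} and \eqref{eq:vhat}, except with probability $3e^{-m}$, we have $\beta_k\leq h(512m)$ and $12\sqrt{\hat v_m/k}\leq48\,h(512m)/\sqrt{32}\leq9\,h(512m)$. With~\eqref{eq:theta}, this yields
\[
\P\big(w_m>81\,h(m)\big)\leq3e^{-m}.
\]

\emph{Step 3: intersection.} Following~\cite{DLLO}, take the smallest index $\hat m$ for which $\hat I_{\hat m}\cap\dots\cap\hat I_{\bar m}$ is nonempty, and estimate $r(x)$ by the midpoint of this interval. Let $1\leq t\leq\ln(1/\delta_n)$ and $m=\lceil t\rceil+2\leq4t$. If $r(x)\in\hat I_l$ for all $l\geq m$, then $\hat m\leq m$ and the error is at most $2w_m$. Hence the error exceeds $162\,h(4t)$ with probability at most
\[
\left(\frac2{1-e^{-1}}+3\right)e^{-m}\leq e^{-t}.
\]
The construction uses neither $\rho$ nor $\sigma$, so $(\delta_n)$ is attainable at a fixed point.

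\emph{Step 4: necessity.} Suppose that $\delta_n\leq e^{-cn}$ for some $c>0$ and infinitely many $n$. Choose $s\in(0,1/2)$ with $1-(2s)^d>e^{-c}$. Consider the two noiseless laws given by $X\sim\mu_1$ and $Y=\pm(s-\|X\|)_+$, which belong to $\cF_{1,\sigma}$ for every $\sigma$. When no $X_i$ falls in $\cB(0,s)$, they produce the same sample. When $X\in\cB(0,s/2)$, the two values of $r(X)$ differ by at least $s$. Hence, for any estimator, one of the two laws satisfies
\[
\P\big(|\hat r_n(X)-r(X)|\geq s/2\big)\geq\tfrac12s^d\big(1-(2s)^d\big)^n,
\]
and this exceeds $e^{-cn}$ for large $n$. Given any $b$, choose $\sigma$ so small that $b\,h_{1,\sigma}(cn)=b(\sigma^2c)^{1/(d+2)}<s/2$. Then~\eqref{eq:target} fails at $\delta=e^{-cn}$ for all large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Part (c) is Proposition~\ref{prop:indep}. For the other assertions, fix $V\geq4$.

\emph{Upper bounds.} Let $A=\lceil V/(1+\ln V)\rceil\leq2V/\ln V$. The map $v\mapsto v/(1+\ln v)$ is increasing on $[1,\infty)$, so that
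\[
A(1+\ln v)\geq v\qquad\text{for }1\leq v\leq V\, .
\]
Fix $\rho$ and $\sigma$, and let $n$ be large. Proposition~\ref{prop:fixed}, with $m=A$ and $R=\ln(1/\delta)\in[1,V]$, shows that $\delta_n=e^{-V}$ is attainable at a fixed point with constant $56A^{1/(d+2)}$. Likewise $c_\cF\geq n^{-1/2}$ and $V\leq n$, and Theorem~\ref{thm:upper} shows that $\delta_n=n^{-V}$ is attainable at a random point with constant $3200A^{1/(d+2)}$: use \eqref{eq:up1} for $\delta\geq1/n$, and \eqref{eq:up2} for $\delta=n^{-v}$ with $1\leq v\leq V$. As $3200\cdot2^{1/3}\leq4100$, this gives the upper bound in~\eqref{eq:price}. Since $V$ is arbitrary, it also gives sufficiency in (a) and (b).

\emph{Lower bounds.} Take $\rho=\tau=1$ and $\sigma=V^{-1/2}$. Suppose that $(\delta_n)$ is attainable at a random point with constant $b$, and that $\delta_n\leq n^{-V}$ for infinitely many $n$. For large such $n$, inequality~\eqref{eq:target} holds on $\cF_{1,1}$ at level $1/n$ and on $\cF_{1,\sigma}$ at level $n^{-V}$. Theorem~\ref{thm:lower} then gives
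\begin{equation}\label{eq:final}
V\leq1+\tfrac13(8b)^{d+2}\ln V\, .
\end{equation}
Suppose instead that $(\delta_n)$ is attainable at a fixed point with constant $b$, and that $\delta_n\leq e^{-V}$ for infinitely many $n$. For large such $n$, apply Proposition~\ref{prop:lower} with $Z=0$, $u=1$ and $\theta=1/V$. Its hypothesis follows from the guarantee on $\cF_{1,1}$ at level $1/e$. Since $a=b\,h_{1,\sigma}(V)$, the guarantee on $\cF_{1,\sigma}$ at level $e^{-V}$ gives $e^{-V}\geq\frac12V^{-(8b)^{d+2}/3}$, and~\eqref{eq:final} holds again.

For $V\geq4$, inequality~\eqref{eq:final} implies $(8b)^{d+2}\geq V/\ln V$, which is the lower bound in~\eqref{eq:price}. If the growth condition in (a) or (b) fails, this argument applies to every $V\geq4$, and no finite constant $b$ is possible.\qed

\end{document}
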